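# THE SAMPLE COST OF CLEAN-REFERENCE FDR CONTROL: SHARP RATES UNDER LINEAR SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contaminated benchmark can be filtered with false discovery rate (FDR) control using $m$ trusted clean samples and $n$ unlabeled candidates. The guarantee for CleanRef-LFDR rests on a linear separation condition with constant $\kappa$, and its bound on excess FDR is small only when $N=\min(m,n)$ far exceeds $\kappa^{-2}$. We determine how far this can be improved. We consider IID continuous scalar scores that satisfy the same condition for a sufficiently small $\kappa$ and have a low-risk interval whose mass is at least a known constant. The loss of a rule is the larger of its excess FDR and its power deficit relative to the best score interval. With $L=\log(1/\kappa)$, the minimax loss has order

$$\min\left\{1,\ \frac1{\kappa nL}+\frac1{L^2}\log^4\left(1+\Big(\frac{L}{\kappa N}\Big)^{1/8}\right)\right\}$$

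for all $m$ and $n$. A fixed small loss therefore takes on the order of $1/(\kappa L)$ candidates but only $\kappa^{-1}e^{-\Theta(\sqrt L)}$ references. A rank-based rule attains the rate without knowing $\kappa$ and without density smoothness. If $\kappa$ is known, it also keeps FDR at or below the target in finite samples. The lower bound applies to every randomized rule and to FDR and power as expectations.

## 1 INTRODUCTION

Removing memorized items from a language-model benchmark is a selection problem. The evaluator wants to keep many clean items while limiting the expected share of contaminated items among those kept. CleanRef-LFDR (Anonymous, 2026) treats the case in which the only labeled data are clean. It estimates the clean proportion by the projection method of Patra & Sen (2016) and estimates local risks by kernel smoothing. Under a linear separation condition and smoothness assumptions, its excess FDR is at most a constant times

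$$\frac{\tau_n+N^{-1/2}}{\kappa}+N^{-2/5}+e^{-N\tau_n^2/8}.$$

Here $\tau_n$ is the projection tolerance and $N=\min(m,n)$. This bound leaves open whether $\kappa^{-2}$ samples are needed, and whether costly trusted references must be as numerous as candidates.

Answering these questions raises two difficulties. **For the upper bound**, the information about the clean proportion can be spread over many tiny intervals at unknown locations. At the smallest feasible sample sizes, most of these intervals contain no observation. **For the lower bound**, FDR and power are expectations. A rule can lower its FDR by $\delta$ by discarding everything on an event of probability $O(\delta)$. Showing that two experiments are hard to tell apart does not control events this rare.

We resolve both and show that the optimal rate is

$$r=r(m,n,\kappa)=\min\left\{1,\ \frac1{\kappa nL}+\frac{\Lambda^4}{L^2}\right\},\qquad L=\log\frac1\kappa,\quad \xi=\frac{L}{\kappa N},\quad \Lambda=\log(1+\xi^{1/8}).\tag{1}$$

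All results assume IID continuous scores, linear separation with small $\kappa$, and a low-risk interval of mass at least a fixed known $p$. Power is compared with that of the best score interval. Our contributions are the following.

- **Lower bound.** Every rule has excess FDR or power deficit of order at least $r$ on some population, even if it knows $\kappa$. The proof replaces closeness in total variation with a pointwise inequality among three mixtures.
- **Adaptive attainment.** A rank-based rule attains $r$ without knowing $\kappa$ and needs no densities. With $\kappa$ known, it has no excess FDR.
- **Unequal roles of the samples.** At a fixed small loss, the number of references needed is smaller than the number of candidates needed by a factor $e^{\Theta(\sqrt L)}$.

## 2 RELATED WORK

**Mixture proportion estimation.** Irreducibility identifies the proportion but allows arbitrarily slow rates (Blanchard et al., 2010). Anchor conditions give root-$N$ rates up to logarithms (Nguyen & Matias, 2014; Scott, 2015). For example, Garg et al. (2021) obtain error $O(1/(a\sqrt N))$ when a tail of clean mass $a$ is free of contamination. The closest work is Anonymous (2026), which proves the overestimation bound $O((\tau_n+N^{-1/2})/\kappa)$ under the separation condition studied here. These results do not determine the optimal dependence on $\kappa$.

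**Polynomial methods.** Carpentier et al. (2021) estimate the smallest of $K$ Gaussian means by inverting Chebyshev tests, and prove optimality by moment matching. Their rate is $(\log K)^{-3/2}$ when half of the means attain the minimum. We borrow both ideas, and the factor $L^{-3/2}$ in our large-sample regime is the counterpart of theirs. Sample sizes of order $K/\log K$, and the use of Laguerre and Chebyshev polynomials with Poisson sampling, are familiar from support estimation (Valiant & Valiant, 2011; Wu & Yang, 2019). In our problem no partition into coordinates or symbols is given, and both distributions are unknown.

**Limits of FDR control.** Nie & Wu (2023) study the optimal tradeoff for a known two-group model. Roquain & Verzelen (2022) treat an unknown Gaussian null, and Mary & Roquain (2022) study references drawn from the null. Clean references are instead drawn from the alternative. Shihab et al. (2026) give information limits for detecting whether a benchmark is contaminated at all, which is a different task from selecting its items.

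## 3 PROBLEM FORMULATION

A population is a triple $P=(\pi,F_0,F_1)$ with clean proportion $\pi\in(0,1)$, clean score distribution $F_0$, and contaminated score distribution $F_1$. We use one symbol for a distribution and its CDF, and write

$$\eta=1-\pi,\qquad F=\pi F_0+\eta F_1.$$

The evaluator observes $m$ reference scores from $F_0$ and candidate scores $W_1,\dots,W_n$ from $F$. The hidden status $Z_i$ equals one if candidate $i$ is contaminated. A possibly randomized rule retains $R\subseteq[n]$, with

$$\mathrm{FDR}=\mathbb E\frac{\sum_{i\in R}Z_i}{|R|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{\sum_{i\in R}(1-Z_i)}{(\sum_i(1-Z_i))\vee1}.$$

Fix a target $\alpha\in(0,1)$. The empty set always controls FDR, so a lower bound needs a power benchmark. We use

$$\mathrm{Power}^*(P)=\sup\{F_0(I): I\text{ an interval},\ \eta F_1(I)\le\alpha F(I)\},$$

which includes all threshold rules. The loss of a rule is

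$$\mathrm{Loss}(R,P)=\max\{0,\ \mathrm{FDR}-\alpha,\ \mathrm{Power}^*-\mathrm{Power}\}.$$

A lower bound against this benchmark also holds against any stronger oracle.

## 4 METHOD

The rule takes as inputs $\alpha$ and a lower bound $p$ on the mass of a low-risk interval. It uses a large constant $A$ and a small constant $\kappa_0$, which are fixed in the proofs. For proportion estimation we discard surplus references, so that $m\le n$. This does not change $r$.

### 4.1 From Anchor Intervals to Rank Tests

An *anchor* is a maximal nondegenerate interval on which $F_1$ is constant. Put $x_t=m/(m+tn)$. A point of the pooled sample is a reference with probability at most $x_\pi$ at any location, with equality on anchors. We can therefore test $t\le\pi$ by looking for windows in which this probability exceeds $x_t$.

Fix a trial value $\kappa\le\kappa_0$ and suppose $\varepsilon=Ar\le1/2$. For each integer $\ell\ge0$ with $a=2^{\ell-1}\kappa\le\kappa^{0.9}$, set

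$$h=\frac{pna}4,\qquad d=2\left\lceil\frac{(\ell+1)\log(512/p)}{\sqrt\varepsilon}\right\rceil,\qquad H(x)=T_{d/2}\Big(\frac{2x}{x_t}-1\Big)^2,$$

where $T_k$ is the Chebyshev polynomial of degree $k$. For $j\ge d$, obtain $\widehat H_j(Y)$ from $H$ by replacing each $x^i$ with $\binom Yi/\binom ji$. This is unbiased for $H(x)$ when $Y\sim\mathrm{Bin}(j,x)$.

Draw independent Poisson numbers with means $m/2$ and $n/2$, and pool that many references and candidates. If too few are available, do not reject. For each pair of pooled points, let $j$ count the points strictly between them and let $Y$ count the references among those $j$. Reject $t$ at scale $\ell$ if

$$S=\frac2{m+n}\sum_{\text{pairs}}c_j\widehat H_j(Y)>2.\tag{2}$$

The signed weights $c_j$ come from Lemma 2. They let $S$ examine, in expectation, windows shorter than the typical distance between observations.

### 4.2 Estimating the Clean Proportion

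**Pilot estimates.** For $a\in(0,1)$, let $k=\lfloor am/8\rfloor$. The reference order statistics of ranks $k,2k,\dots$ delimit bounded blocks. Count the first $m$ candidates in each block. Let $\widetilde\pi_a$ be the smallest count divided by $k$, capped at one. Set $\widetilde\pi_a=1$ if $k=0$.

**Test inversion.** Let $\Delta=L^2\varepsilon$. Let $\widehat t$ be the least nonnegative multiple of $\varepsilon$ in $[\widetilde\pi_\kappa-\Delta,2]$ that is rejected at some scale, or infinity if there is none. Define

$$U_\kappa=\min\{1,\ \widehat t,\ \widetilde\pi_\kappa+\Delta,\ \widetilde\pi_{\kappa^{0.9}}+\varepsilon\}.$$

Set $U_\kappa=1$ if $Ar>1/2$.

**Adaptation.** Split both samples into five equal groups, dropping remainders, and compute $U_\kappa^{(1)},\dots,U_\kappa^{(5)}$ on the groups. Put

$$\widehat\pi=\min_{\kappa'=2^{-i}\le\kappa_0}\ \max_{b\le5}U_{\kappa'}^{(b)},\tag{3}$$

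with $\widehat\pi=1$ if $N<5$. Only finitely many terms differ from one.

### 4.3 Selection under a Risk Budget

Give each candidate an independent uniform variable $V_i$. A selector $\Gamma=(I,I',u)$ consists of two intervals and a number $u\in\{0,1/n,\dots,1\}$. It retains $i$ if $V_i>u$ and $W_i\in I$, or if $V_i\le u$ and $W_i\in I'$.

For a distribution $G$, write $G(\Gamma)=(1-u)G(I)+uG(I')$. Let $s(\Gamma)$ be the retained fraction of candidates, and let $\widehat F_0$ be the empirical reference distribution. At a working level $\alpha'\le\alpha$, we solve

$$\max_\Gamma\ \widehat F_0(\Gamma)\quad\text{subject to}\quad s(\Gamma)\ge p/4,\qquad \widehat\pi\widehat F_0(\Gamma)\ge(1-\alpha')s(\Gamma).\tag{4}$$

We retain nothing if no selector is feasible or if $\alpha'\le0$.

## 5 THEORETICAL GUARANTEES

Fix $0<p\le(1-\alpha)/4$. The positive constants $c,C,C_1,\kappa_0,\delta_0$ below depend only on $\alpha$ and $p$. Proofs are in Appendix A.

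**Assumption 1** (Sampling). *The CDFs $F_0,F_1$ are continuous. The references are IID, the pairs $(W_i,Z_i)$ are IID, and the two samples are independent.*

**Assumption 2** (Linear separation). *For all sufficiently small $t>0$,*

$$D(t):=\inf_{G\text{ a CDF}}\big\|F-(\pi+t)F_0-(\eta-t)G\big\|_{L^2(F)}\ge\kappa t.$$

This is the separation condition of Anonymous (2026), written in terms of the overestimate $t$. By Lemma 1 it forces an anchor of positive clean mass, and hence irreducibility.

**Assumption 3** (Low-risk interval). *Some interval $I_0$ has $F(I_0)\ge p$ and $\eta F_1(I_0)\le\alpha F(I_0)/2$.*

This says that the score is useful for selection, and it implies $\pi\ge p/2$. The constant in the CleanRef-LFDR bound likewise depends on the mass of a low-risk region. Let $\mathcal P(\kappa)$ be the class of populations satisfying Assumptions 1–3.

**Theorem 1** (Clean-proportion estimation). *Let $\kappa\le\kappa_0$ and $m,n\ge1$. Every estimator has mean absolute error at least $cr$ on some $P\in\mathcal P(\kappa)$. The estimator in Eq. (3), which does not use $\kappa$, satisfies $\mathbb E|\widehat\pi-\pi|\le Cr$ on all of $\mathcal P(\kappa)$.*

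The estimation lower bound does not imply one for FDR, because estimation errors of opposite signs can cancel in expectation. Our main result shows that cancellation cannot improve the rate.

**Theorem 2** (Lower bound for FDR and power). *Let $\kappa\le\kappa_0$ and $m,n\ge1$. Every randomized selection rule, including one that knows $\kappa$, satisfies*

$$\sup_{P\in\mathcal P(\kappa)}\mathrm{Loss}(R,P)\ge cr.$$

*This remains true if $F_0$ and $F$ must have smooth densities supported on $[0,3]$ whose second derivatives have $L^1$ norm at most $C\kappa^{-2}$.*

**Theorem 3** (Attainment). *Let $\kappa\le\kappa_0$, $m,n\ge1$, and $P\in\mathcal P(\kappa)$. With $\alpha'=\alpha$, the rule in Eq. (4) does not use $\kappa$ and has $\mathrm{Loss}\le Cr$. With $\alpha'=\alpha-C_1r$, it satisfies*

$$\mathrm{FDR}\le\alpha,\qquad \mathrm{Power}\ge\mathrm{Power}^*-Cr.$$

For $N\ge L/\kappa$, the rate has order $(\kappa NL^3)^{-1/2}$. Solving Eq. (1) for the sample sizes gives the full picture.

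**Corollary 1** (Sample sizes). *For $\kappa\le\kappa_0$ and $\delta\le\delta_0$, consider the conditions*

$$n\ge\frac1{\kappa L\delta'},\qquad \min(m,n)\ge\frac L\kappa\left(e^{(\delta'L^2)^{1/4}}-1\right)^{-8}.$$

*For loss at most $\delta$ throughout $\mathcal P(\kappa)$, they are sufficient with $\delta'=c\delta$ and necessary with $\delta'=C\delta$.*

Table 1: Necessary and sufficient sample sizes on $\mathcal P(\kappa)$, up to constant factors.

| Target loss | Candidates $n$ | References $m$ |
|---|---|---|
| $\delta\le L^{-2}$ | $1/(\kappa L^3\delta^2)$ | $1/(\kappa L^3\delta^2)$ |
| $L^{-2}\le\delta\le\delta_0$ | $1/(\kappa L\delta)$ | $(L/\kappa)\exp\{-\Theta((\delta L^2)^{1/4})\}$ |

A sharper analysis of the projection estimator could not give Theorem 1.

**Proposition 1** (The projection estimator pays $1/\kappa$). *For each $\kappa\le\kappa_0$ there is a $P\in\mathcal P(\kappa)$ with the following property. If $\tau_n\to0$ and $N\tau_n^2\to\infty$, the CleanRef-LFDR estimate exceeds $\pi$ by at least $\tau_n/(14\kappa)$ with probability tending to one.*

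## 6 CONCLUSION AND LIMITATIONS

Under Assumptions 1–3 with small $\kappa$, Eq. (1) gives the exact order of the cost of selecting with clean references. The requirement of $\kappa^{-2}$ samples falls below $\kappa^{-1}$, and it falls further for references than for candidates. Our constants are not optimized, and we make no claim about performance at practical sample sizes. The rule needs $p$ as an input. Its power guarantee is relative to intervals, and an unrestricted local-FDR oracle can be stronger. The smoothness constant in Theorem 2 is independent of $m$ and $n$ but grows as $\kappa\to0$. Holding it fixed defines a smaller class whose dependence on $\kappa$ we do not determine.

## A PROOFS OF THE THEORETICAL GUARANTEES

Constants $c,C$ may change between displays. The threshold $\kappa_0$ is chosen last, and $o(1)$ refers to $\kappa\to0$ uniformly in $m,n$. Write $\mathrm{Poi}(j;v)=e^{-v}v^j/j!$.

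Changing $m$, $n$, or $\kappa$ by a bounded factor changes $r$ by a bounded factor. Also,

$$\Lambda^4/L^2\le(\kappa NL^3)^{-1/2},\qquad cN^{-1/2}\le r\le2/(\kappa\sqrt N).\tag{5}$$

The upper bounds use $\log(1+y)\le y$. For the lower bound, $\sqrt N\Lambda^4$ increases with $N$ and is at least $(L/8)^4$ at $N=1$.

### A.1 Separation in terms of anchors

**Lemma 1** (Anchor masses). *Let $a_1,a_2,\dots$ be the $F_0$-masses of the anchors. Then*

$$D(t)^2\ge\frac{\pi t^2}{12}\sum_ja_j^3\quad(0<t<\eta),\qquad \limsup_{t\downarrow0}\frac{D(t)^2}{t^2}\le\sum_ja_j^3.$$

*Proof.* Put $U=\eta F_1-tF_0$, so that the residual is $E=U-(\eta-t)G$. For $x<y$ in an anchor $I$ of mass $a>0$, we have $E(x)-E(y)\ge t(F_0(y)-F_0(x))$. Therefore

$$\int_IE^2dF\ge\frac{\pi}{2a}\iint_{I^2}(E(x)-E(y))^2\,dF_0\,dF_0\ge\frac{\pi t^2a^3}{12}.$$

Summing proves the first claim.

For the second, take $(\eta-t)G(x)=\min\{\sup_{y\le x}U(y),\eta-t\}$. Then

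$$-E(x)\le\sup_{y\le x}\{tF_0([y,x])-\eta F_1([y,x])\},\qquad E(x)\le\{tF_0([x,\infty))-\eta F_1([x,\infty))\}_+.$$

An interval contributes positively only if its $F_1$-mass is at most $t/\eta$. Hence

$$|E(x)|/t\le F_0\{y:|F_1(y)-F_1(x)|\le t/\eta\}.$$

As $t\downarrow0$, this bound decreases to $a_j$ on the $j$th anchor and to zero elsewhere. Dominated convergence finishes the proof. □

Let $\rho_\ell$ be the total $F_0$-mass of the anchors with $a_j\ge2^{\ell-1}\kappa$. Under Assumption 2,

$$\max_ja_j\ge\kappa,\qquad\text{and}\qquad\rho_\ell\ge8^{-\ell}/4\ \text{ for some }\ell\ge0.\tag{6}$$

The first claim follows from $\sum a_j\le1$. If the second failed, then $\sum a_j^3\le\kappa^2/4+\sum_\ell(2^\ell\kappa)^28^{-\ell}/4<\kappa^2$.

*Proof of Proposition 1.* Let $a^3=24\kappa^2$ and $\pi=1/2$, and take

$$F_0=\mathrm{Unif}[0,1],\qquad F_1=\tfrac\alpha4\mathrm{Unif}[a,1]+(1-\tfrac\alpha4)\mathrm{Unif}[1,2].$$

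Lemma 1 and the choice $I_0=[0,1]$ show that $P\in\mathcal P(\kappa)$. For $t\le\alpha/16$, the function $U$ above is at least $-ta$ and is nonnegative outside $[0,2a]$. Its positive part is nondecreasing. Taking $(\eta-t)G=U_+$ gives $D(t)\le ta\sqrt{2a}\le7\kappa t$.

By Lemma 1 of Anonymous (2026), the empirical projection distance is uniformly within

$$\|\widehat F-F\|_\infty+\|\widehat F_0-F_0\|_\infty+1/n=o_P(\tau_n)$$

of $D$, where $\widehat F$ is the empirical candidate CDF. The proportion $\pi+\tau_n/(14\kappa)$ therefore meets the tolerance with probability tending to one. The estimator is the largest proportion that does so. □

### A.2 Weights for short windows

**Lemma 2** (Window kernel). *For an integer $d\ge2$ and $h>0$, there are weights $c_j$ such that $k(v)=\sum_jc_j\mathrm{Poi}(j;v)$ is a probability density on $(0,\infty)$ with mean at most $h/4$. They satisfy $\sum|c_j|\le e^{Cd^2/h}$ and vanish unless $\max(d,h/16)\le j\le h+Cd^2/h$.*

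*Proof.* If $h\ge8(d+1)$, put weight one on $j=\lfloor h/4\rfloor-1$.

Otherwise let $J=\lceil4(d+1)(d+2)/h\rceil$, so that $d/2\le J\le Cd^2/h$. The Laguerre polynomials

$$\mathcal L_i(v)=\sum_{s=0}^i\binom{i+d}{i-s}\frac{(-v)^s}{s!}$$

have positive zeros and are orthogonal for $v^de^{-v}dv$, with squared norms $(i+d)!/i!$ (Szegő, 1975, §5.1). The first three coefficients show that the zeros $v_1<v_2<\cdots$ of $\mathcal L_{J+1}$ satisfy

$$\sum v_i^{-1}=\frac{J+1}{d+1},\qquad\sum v_i^{-2}=\frac{(J+1)(J+d+2)}{(d+1)^2(d+2)}.$$

Thus $v_1\le\sum v_i^{-1}/\sum v_i^{-2}\le h/4$.

Let $Q$ be $\mathcal L_{J+1}(v)/(v-v_1)$ scaled to unit norm, and put $k(v)=v^de^{-v}Q(v)^2$. Since $Q$ is orthogonal to $\mathcal L_{J+1}$, the mean of $k$ is $v_1$.

The coefficients of $Q$ in the orthonormal basis are at most one in absolute value. Its coefficient of $v^s/s!$ is therefore at most $(J+1)2^{J+d}/\sqrt{d!}$ in absolute value. Hence

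$$|c_j|\le(J+1)^24^{J+d}\sum_{s+s'=j-d}\frac{j!}{d!\,s!\,s'!}\le(J+1)^24^{J+d}3^j.$$

Only $d\le j\le d+2J$ occur, and $d\ge h/16$. The claims follow. □

### A.3 Error probabilities of the rank test

**Lemma 3** (Rank test). *Suppose Assumption 1 holds, $m\le n$, $\pi\ge p/2$, and $\varepsilon=Ar\le1/2$. At any scale $\ell$ used in Section 4.1:*

*(i) a value $0\le t\le\pi$ is rejected with probability at most $C\kappa^{0.7}$;*

*(ii) if $\rho_\ell\ge8^{-\ell}/4$, a value $t\ge\pi+\varepsilon$ is rejected with probability at least $1-C\kappa^{0.1}$.*

*Proof.* Since $r<1$,

$$n\ge1/(\kappa L),\qquad\xi\le e^{8\sqrt L}.\tag{7}$$

In particular $m\ge\kappa^{-1/2}$, so the Poisson sample sizes are unavailable with probability at most $\kappa$. We may therefore work with exact Poisson samples.

**One window.** Let $H_*=\max_{[0,x_\pi]}H$, and let $Y$ be a sum of $j$ independent Bernoulli variables with mean $x\le x_\pi$. Expand $\widehat H_j(Y)$ in the elementary symmetric polynomials of the centered variables. Unbiasedness at every mean shows that the $i$th coefficient is $H^{(i)}(x)/(i!\binom ji)$. By orthogonality,

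$$\mathbb E\widehat H_j(Y)^2=\sum_{i=0}^d\frac{H^{(i)}(x)^2\,(x(1-x))^i}{i!^2\binom ji}.$$

V. Markov's inequality gives $|H^{(i)}|\le H_*(2d^2/x_\pi)^i/i!$ on $[0,x_\pi]$ (Borwein & Erdélyi, 1995). Since $\binom ji\ge(j/i)^i$ and $i^i\le e^ii!$, the $i$th term is at most $H_*^2(4ed^4/(x_\pi j))^i/i!^3$. The same two inequalities give $\sum_{i\le d}y^i/i!\le(1+ey/d)^d$ for $y\ge0$. Bounding a sum of cubes by the cube of the sum yields

$$\mathbb E\widehat H_j(Y)^2\le H_*^2\left(1+7\Big(\frac d{x_\pi j}\Big)^{1/3}\right)^{3d}.\tag{8}$$

Whenever $c_j\ne0$, we have $x_\pi j\ge(m/2n)(h/16)\ge cma$.

**The cost at each scale.** We claim that

$$\frac{d^2}{na}+d\log\left(1+\Big(\frac d{ma}\Big)^{1/3}\right)\le\frac{CL}{\sqrt A}.\tag{9}$$

The first term is at most $C(\ell+1)^22^{-\ell}/(\varepsilon\kappa n)\le CL/A$. For the second, we have

$$d\le\frac{C(\ell+1)L}{\sqrt A\,\Lambda^2},\qquad \frac d{ma}\le\frac{C2^{-\ell/2}\xi}{\Lambda^2}.$$

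It therefore suffices to show that

$$(\ell+1)\log\big(1+2^{-\ell/6}(\xi/\Lambda^2)^{1/3}\big)\le C\Lambda^2.$$

If $\xi\le1$, this follows from $\xi\le C\Lambda^8$. If $\xi>1$, then $\Lambda\ge\log2$ and $(\xi/\Lambda^2)^{1/3}\le2e^{3\Lambda}$. The left side is then at most $C\Lambda^2$ for $\ell\le60\Lambda$, and at most $2(\ell+1)e^{-\ell/20}$ for larger $\ell$. This proves Eq. (9).

For $A$ large, Lemma 2 and Eqs. (8)–(9) show that only $j\le h+L$ occur, and that

$$\Big(\sum_j|c_j|\sup_{x\le x_\pi}\|\widehat H_j(Y)\|_2\Big)^2\le\kappa^{-0.1}H_*^2.\tag{10}$$

**Variance.** Transform scores by $(mF_0+nF)/2$. The pooled sample becomes a unit-rate Poisson process on $[0,\Omega]$ with independent labels, where $\Omega=(m+n)/2$. Given the endpoints of a window $I$ and its interior count $j$,

$$Y\sim\mathrm{Bin}(j,x(I)),\qquad x(I)=\frac{mF_0(I)}{mF_0(I)+nF(I)}\le x_\pi.$$

Equality holds for windows inside anchors.

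Cut $[0,\Omega]$ into $B=\lceil\kappa^{-0.8}\rceil$ equal segments. By Eq. (7), their length is at least $\max\{2(h+L),\kappa^{-0.1}\}$. Let $S^\circ$ be Eq. (2) restricted to pairs in equal or adjacent segments. If every segment has more than $h+L$ points, then $S=S^\circ$. By a Chernoff bound, this fails with probability at most $\kappa$.

Write $S^\circ=\sum_bS_b$ according to the segment of the left endpoint. Terms with nonadjacent indices are independent. Condition on the number $N_b$ of points in segments $b$ and $b+1$. There are at most $N_b$ pairs for each $j$, so Minkowski's inequality and Eq. (10) give $\mathbb ES_b^2\le\Omega^{-2}\kappa^{-0.1}H_*^2\,\mathbb EN_b^2$. Since $\mathbb EN_b^2\le6(\Omega/B)^2$,

$$\operatorname{Var}S^\circ\le3\sum_b\mathbb ES_b^2\le18\kappa^{0.7}H_*^2.$$

**Mean.** The Mecke formula for pairs of Poisson points (Last & Penrose, 2017, Chapter 4) gives

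$$\mathbb ES^\circ=\frac1\Omega\iint k(y'-y)\,H\big(x((y,y'))\big)\,dy\,dy',$$

where $y<y'$ range over equal or adjacent segments. The integrand is nonnegative.

If $t\le\pi$, then $H_*=1$ and $\mathbb ES^\circ\le1$. Chebyshev's inequality proves (i).

If $t\ge\pi+\varepsilon$, then $x_\pi/x_t\ge1+\varepsilon/2$. For $0\le y\le1$ we have $T_k(1+2y)\ge\frac12(1+2\sqrt y)^k\ge\frac12e^{k\sqrt y}$. Hence

$$H_*=H(x_\pi)\ge128\cdot8^\ell/p.$$

The anchors counted in $\rho_\ell$ each have transformed length at least $h$, and their total length is at least $\pi\rho_\ell\Omega$. Restrict the integral to $y$ in their left halves and to $y'-y\le h/2$. Since $k$ puts mass at least $1/2$ on $[0,h/2]$,

$$\mathbb ES^\circ\ge p\rho_\ell H_*/8\ge4.$$

Finally, $2^\ell\le2\kappa^{-0.1}$ gives $\rho_\ell\ge\kappa^{0.3}/32$. Thus $\Pr(S^\circ\le2)\le C\kappa^{0.7}/\rho_\ell^2\le C\kappa^{0.1}$, which proves (ii). □

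### A.4 Proofs of the upper bounds

*Proof of the upper bound in Theorem 1.* The case $N<5$ follows from Eq. (5).

**Pilots.** Each pilot block has $F_0$-mass distributed as $\mathrm{Beta}(k,m+1-k)$. Apply binomial Chernoff bounds first to this mass and then to the number of clean candidates in the block. For $0<y\le1$, that number differs from $\pi k$ by more than $yk$ with probability at most $Ce^{-cky^2}$.

The full count is at least the clean count, with equality inside anchors. There are at most $16/a$ blocks. An anchor of mass at least $a$ contains $2k$ references, and hence a whole block, except with probability $e^{-cam}$. Therefore

$$\Pr(\widetilde\pi_a<\pi-y)\le(C/a)e^{-camy^2}$$

for every population. The same bound holds for $\Pr(\widetilde\pi_a>\pi+y)$ if an anchor of mass at least $a$ exists. Both bounds are trivial if $k=0$ or $y>1$.

Assume $\varepsilon\le1/2$. We use these bounds at $(a,y)=(\kappa,\Delta)$ and at $(\kappa^{0.9},\varepsilon)$. In the first case, either $\xi\le1$ and $\kappa m\Delta^2\ge cA^2L$, or $\xi>1$ and $\Delta>1$. In the second, Eq. (7) gives $\kappa^{0.9}m\varepsilon^2\ge\kappa^{-0.05}$. For $A$ large, each applicable one-sided error thus exceeds $y$ with probability at most $\kappa$. Integrating the tail shows that its $L^2$ norm is at most $Cy$.

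**Underestimation.** This step does not use Assumption 2. If $U_\kappa<\pi$, then either a pilot falls below its tolerance or a grid point in $[\pi-2\Delta,\pi)$ is rejected. There are at most $2L^2+1$ such points and at most $L$ scales. Lemma 3 gives $\Pr(U_\kappa<\pi)\le\kappa^{1/2}$. Moreover,

$$(\pi-U_\kappa)_+\le(\pi-\widetilde\pi_\kappa)_++\Delta+(\pi-\widetilde\pi_{\kappa^{0.9}})_+,$$

and the right side has $L^2$ norm at most $C\Delta$. Cauchy–Schwarz gives $\mathbb E(\pi-U_\kappa)_+\le CL^2\varepsilon\kappa^{1/4}\le Cr$.

**Overestimation.** Let $P\in\mathcal P(\kappa)$. If some anchor has mass at least $\kappa^{0.9}$, the second pilot gives $\mathbb E(U_\kappa-\pi)_+\le Cr$.

Otherwise the scale supplied by Eq. (6) is among those tested. With probability at least $1-C\kappa^{0.1}$, we have $\widetilde\pi_\kappa\le\pi+\Delta$ and the grid point in $[\pi+\varepsilon,\pi+2\varepsilon)$ is rejected. Then $U_\kappa\le\pi+2\varepsilon$. On the remaining event, use $U_\kappa\le\widetilde\pi_\kappa+\Delta$ and Cauchy–Schwarz. Again $\mathbb E(U_\kappa-\pi)_+\le Cr$.

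All three bounds on $U_\kappa$ are immediate when $Ar>1/2$, since then $U_\kappa=1$.

**Adaptation.** A maximum underestimates only if all five independent copies do. By Eq. (5),

$$\mathbb E(\pi-\widehat\pi)_+\le C\sum_{\kappa'}r(m,n,\kappa')\,(\kappa')^2\le CN^{-1/2}\sum_{\kappa'}\kappa'\le Cr.$$

For overestimation, use the dyadic $\kappa'\in(\kappa/2,\kappa]$, for which $P\in\mathcal P(\kappa')$, and sum over the five copies. □

*Proof of Theorem 3.* Let $s_0(\Gamma)$ be the fraction of all candidates that are both retained and clean. Define

$$\mathcal E=|\widehat\pi-\pi|+\sup_\Gamma|s-F|+\sup_\Gamma|s_0-\pi F_0|+\sup_\Gamma|\widehat F_0-F_0|+1/n.$$

Each selector is a union of two rectangles in $(W,V)$. The expected uniform empirical error over a fixed VC class is $O(N^{-1/2})$ (van der Vaart & Wellner, 1996, §2.14). Hence $\mathbb E\mathcal E\le Cr$.

Every feasible selector has false discovery proportion $1-s_0/s\le\alpha'+4\mathcal E/p$. Taking expectations proves both FDR claims for $C_1$ large.

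For power, take an interval $I$ allowed in the definition of $\mathrm{Power}^*$. Since $I_0$ is also allowed, we may assume $F_0(I)\ge F_0(I_0)$. Then $F(I)\ge\pi F_0(I_0)\ge p/2$. The selector $\Gamma=(I,I_0,u)$ satisfies

$$F(\Gamma)\ge p/2,\qquad\pi F_0(\Gamma)-(1-\alpha)F(\Gamma)\ge u\alpha p/2.$$

Let $u$ be $2(\mathcal E+\alpha-\alpha')/(\alpha p)$ rounded up to a multiple of $1/n$. If $u\le1/2$, then $\Gamma$ is feasible in Eq. (4). The chosen selector then has $s_0\ge\pi(F_0(I)-u-\mathcal E)-\mathcal E$, while the overall clean fraction is at most $\pi+\mathcal E$. The retained share of clean candidates is therefore at least

$$F_0(I)-C(\mathcal E+\alpha-\alpha').$$

For $C$ large this is also true, trivially, when $u>1/2$. Take expectations and then the supremum over $I$. □

### A.5 Pointwise domination of Poisson mixtures

The lower bound perturbs one of the two observed distributions on $K$ cells. Let $c_0\le10^{-3}$ and $c_1\le1$ be small positive constants. Let $C_0$ be an absolute constant fixed in Lemma 4, and let $u_0$ be large in terms of $c_1$ and $C_0$. Put

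$$u=\min\{\log(L/(\kappa m)),\sqrt L\},\qquad\gamma=e^{-C_0g},\qquad K=\lfloor c_1\sqrt\gamma/\kappa\rfloor,\qquad\lambda=\nu/K.$$

The remaining parameters are given below. From here on, $\varepsilon$ denotes the size of the perturbation.

| Case | Perturbed sample | $g$ | $q$ | $\nu$ | $\varepsilon$ |
|---|---|---|---|---|---|
| 1 | candidates | $1$ | $2\lceil L\rceil$ | $\max(n,K/q)$ | $c_0/(q\min\{\lambda,\sqrt{q\lambda}\})$ |
| 2 | references, $u\le u_0$ | $1$ | $2\lceil L\rceil$ | $\max(m,qK)$ | $c_0/(q\sqrt{q\lambda})$ |
| 3 | references, $u>u_0$ | $\lfloor u/(4C_0)\rfloor$ | $2\lceil2L/u\rceil$ | $Le^{-u}/\kappa$ | $c_0g^2/q^2$ |

In each case $\nu$ is at least the size of the perturbed sample, and

$$\varepsilon\le c_0,\qquad\min(\nu,\gamma K)\ge\kappa^{-1/2},\qquad\nu\varepsilon^2=o(\gamma K).\tag{11}$$

For the last claim, $\lambda\varepsilon^2\le1/q$ in Cases 1 and 2. In Case 3, we have $\gamma\ge e^{-u/4}$, $\lambda\le2Le^{-7u/8}/c_1$, and $\varepsilon\asymp u^4/L^2$, so $\lambda\varepsilon^2=O(\gamma/L^3)$.

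Let $\Lambda_m$ be $\Lambda$ evaluated at $N=m$. Case 1 gives $\varepsilon\ge c\min\{1,(\kappa nL)^{-1}+(\kappa nL^3)^{-1/2}\}$. Case 2 gives $\varepsilon\ge c(\kappa mL^3)^{-1/2}$, and Case 3 gives $\varepsilon\ge c\min\{1,\Lambda_m^4/L^2\}$. By Eq. (5), some applicable case therefore has

$$\varepsilon\ge cr.\tag{12}$$

Define $v(z)=\lambda(1+\varepsilon(z-1))$ in Case 1, and $v(z)=\lambda(1-\varepsilon(z-1))$ otherwise.

**Lemma 4** (Dominated mixtures). *There are probability measures $\mu_0$ on $[1,\infty)$ and $\mu_1$ on $[0,\infty)$ with $\mu_1(\{0\})\ge\gamma$ and with second moments at most an absolute constant $C_*$. The mixtures $f_i(y)=\int\mathrm{Poi}(y;v(z))\,d\mu_i(z)$ satisfy*

$$f_0(y)\le(1+1/K)f_1(y)\qquad\text{for every integer }y\ge0.$$

*On both supports $z=O(L^2)$. In Cases 2 and 3, also $\varepsilon z\le1/2$.*

*Proof.* **A signed measure.** Put $d=q-3\ge g$. Use the $q+1$ nodes $0,1,2$ and $z_j=3+j^2/g^2$ for $0\le j\le d$. The largest is $z_d\le4q^2/g^2$. Let $\omega$ be the monic polynomial with these zeros, and give node $z$ the signed mass $\sigma(z)=\omega'(0)/\omega'(z)$. Then $\sigma(0)=1$. Since $q$ is even, $0<\omega'(0)\le z_d^q$.

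The Hermite–Genocchi formula (de Boor, 2005) supplies a probability measure $\chi$ on $[0,z_d]$ such that, for every smooth $\psi$,

$$\int\psi\,d\sigma=\frac{\omega'(0)}{q!}\int\psi^{(q)}\,d\chi.\tag{13}$$

Let $\Pi=\prod_{j=1}^d(1+3g^2/j^2)$, which is at most $e^{6g}$ by comparison with an integral. Let $b_j=d!^2/((d-j)!(d+j)!)$, which decreases from $b_0=1$. Multiplying out $\omega'$ gives

$$|\sigma(1)|,|\sigma(2)|\le3\Pi,\qquad|\sigma(3)|=\Pi,\qquad|\sigma(z_j)|=\frac{12\,\Pi\,b_j}{z_j(z_j-1)(z_j-2)}\quad(j\ge1).$$

Group the indices into blocks of length $g$. On the $i$th block, $z_j\ge3+i^2$. Hence

$$\int(1+z^2)\,d|\sigma|\le C\,\Pi\sum_{j<g}b_j\le C\|\sigma\|,\tag{14}$$

where $\|\sigma\|$ is the total mass of $|\sigma|$. In particular $\|\sigma\|\le Cge^{6g}$. Fix $C_0\ge1$ so that $\|\sigma\|+1\le e^{C_0g}$.

**Cases 1 and 2.** Let $\theta=8\min\{1,\sqrt{q/\lambda}\}$. Put $v_+=q$ if $\lambda<q$, and $v_+=0$ otherwise. We claim that for $v\ge\lambda/2$,

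$$\partial_v^q\mathrm{Poi}(y;v)\ge-\theta^q\,\mathrm{Poi}(y;v+v_+).\tag{15}$$

Suppose $\lambda<q$. The derivative equals $\sum_i(-1)^{q-i}\binom qi\mathrm{Poi}(y-i;v)$, where terms with $i>y$ vanish. For $i\le q$,

$$\mathrm{Poi}(y;v+q)\ge\mathrm{Poi}(i;q)\,\mathrm{Poi}(y-i;v)\ge e^{-q}\,\mathrm{Poi}(y-i;v).$$

The claim follows because $2e<8$.

Suppose $\lambda\ge q$. The derivative is $v^{-q}\mathrm{Poi}(y;v)$ times the monic Charlier polynomial of degree $q$ in $y$. By the three-term recurrence, its zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal $v,\dots,v+q-1$ and off-diagonal entries $\sqrt{iv}$, $1\le i<q$. By Gershgorin's theorem they lie in an interval of length $q+4\sqrt{qv}\le\theta v$. The polynomial is nonnegative outside this interval and at least $-(\theta v)^q$ inside. This proves Eq. (15).

Let $\chi'$ be $\chi$ shifted by $v_+/(\varepsilon\lambda)\le q^2/c_0$. The shift is nonzero only in Case 1. We have

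$$(\varepsilon\lambda z_d\theta)^q/q!\le(32ec_0)^q\le1/K.$$

Eqs. (13) and (15) therefore give

$$\int\mathrm{Poi}(y;v(z))\,d\sigma^-\le\int\mathrm{Poi}(y;v(z))\,d(\sigma^++\chi'/K).$$

By Eq. (13), both $\sigma^+$ and $\sigma^-$ have mass $\|\sigma\|/2\ge1$. Normalize $\sigma^-$ to obtain $\mu_0$, and normalize $\sigma^++\chi'/K$ to obtain $\mu_1$. The moment bounds follow from Eq. (14) and $L^4/K=o(1)$.

**Case 3.** Put $\widetilde\sigma=e^{-\varepsilon\lambda z}\sigma=e^{v(z)-v(0)}\sigma$. Since $q$ is even and $v>0$ on $[0,z_d]$, Eq. (13) gives

$$\int\mathrm{Poi}(y;v(z))\,d\widetilde\sigma=\frac{e^{-v(0)}}{y!}\int v(z)^y\,d\sigma\ge0.$$

It also shows that the total signed mass of $\widetilde\sigma$ is nonnegative and at most

$$(\varepsilon\lambda z_d)^q/q!\le(e\lambda/q)^q\le e^{-uq/2}\le\kappa^2\le1/(2K),$$

where the second inequality holds for $u_0$ large.

Normalize $\widetilde\sigma^-$ and $\widetilde\sigma^+$ to obtain $\mu_0$ and $\mu_1$. Since $\widetilde\sigma(0)=1$, the ratio of their masses is at most $1+1/K$, which gives the domination. Reweighting by a decreasing function cannot increase the normalized second moment, so Eq. (14) gives the moment bounds. Finally, $\|\widetilde\sigma\|\le\|\sigma\|$ gives $\mu_1(\{0\})\ge\gamma$. □

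For $w\in[0,1]$, put $\mu_w=(1-w)\mu_0+w\mu_1$ and $Q_w=((1-w)f_0+wf_1)^{\otimes K}$.

**Lemma 5** (Three mixtures). *As measures, $Q_w\le Q_0+ewQ_1$ and $Q_0\le eQ_w$.*

*Proof.* Write $f_1(y_j)/f_0(y_j)=1+t_j$. Lemma 4 gives $1+(t_j)_+\le(1+1/K)(1+t_j)$. The product $\prod_j(1+w(t_j)_+)$ is convex in $w$, so

$$\prod_j(1+wt_j)\le1-w+w\prod_j(1+(t_j)_+)\le1+ew\prod_j(1+t_j).$$

The second claim follows from $1+wt_j\ge(1+1/K)^{-1}$. □

The first inequality has no additive error, so it controls arbitrarily rare events.

### A.6 Proofs of the lower bounds

We first choose $w$ and $c_0$ small, then $c_1$, then $u_0$, and finally $\kappa_0$. Constants $C$ in Eqs. (16)–(21) do not depend on these choices.

**The populations.** Divide $[1,2]$ into $K$ equal cells. For $z_1,\dots,z_K$ in the supports from Lemma 4, define unnormalized reference and candidate densities $(\phi_0,\phi)$ as follows:

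- On $[0,1]$ they equal $(1,1)$.
- On cell $j$ they equal $(1,v(z_j)/\lambda)$ in Case 1, and $(v(z_j)/\lambda,1)$ otherwise.
- On $[2,3]$ they equal $(1,\beta)$.

Let $M_0,M$ be their integrals, and let $F_0,F$ be the normalized distributions. Set

$$l=\min(\phi/\phi_0),\qquad \pi=lM_0/M,\qquad F_1=(F-\pi F_0)/(1-\pi).$$

A candidate is clean with conditional probability $l\phi_0/\phi$, evaluated at its score.

Write $\bar z$ and $\overline{z^2}$ for averages over the cells, and let $\zeta$ be the mean of $\mu_0$. Choose $\beta$ so that $M_0/M=1-\alpha$ when $\bar z=\zeta$. Then $\beta=(1+2\alpha)/(1-\alpha)+O(\varepsilon)$, so $1+\alpha\le(1-\alpha)\beta\le3$. Both integrals are at least two, and direct substitution gives

$$\left|\frac{\pi}{(1-\alpha)l}-1\right|\le\frac\varepsilon2|\bar z-\zeta|,\qquad1-\varepsilon\le l\le1.\tag{16}$$

Call $z$ *regular* if $\varepsilon\bar z\le1$. Then $M\le4/(1-\alpha)$, and Assumption 3 holds with $I_0=[0,1]$. Call $z$ *rich* if at least $w\gamma K/2$ of its coordinates vanish. By Lemma 1, a regular $z$ gives a member of $\mathcal P(\kappa)$ in each of the following situations.

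1. *All $z_j\ge1$.* Then $l=1$, and $[0,1]$ lies in an anchor.
2. *The vector $z$ is rich.* Then $l\le1/(1+\varepsilon)$. Every zero cell lies in an anchor and has $F_0$-mass at least $1/(4K)$. Thus $\frac\pi{12}\sum a_j^3\ge cw\gamma/K^2\ge\kappa^2$ for $c_1$ small.
3. *The population is tilted.* This means multiplying the perturbed density by $1+\varepsilon$ on one half of $[0,1]$ and by $1-\varepsilon$ on the other, and recomputing $l$ and $\pi$. One half then lies in an anchor. The integrals, Eq. (16), and Assumption 3 are preserved.

Suppose the perturbed sample has $y$ and $y'$ points in the two halves. The average likelihood ratio of the two tilts to the untilted population is

$$\tfrac12\big[(1+\varepsilon)^y(1-\varepsilon)^{y'}+(1-\varepsilon)^y(1+\varepsilon)^{y'}\big]\ge(1-\varepsilon^2)^{(y+y')/2}\ge e^{-\nu\varepsilon^2}.\tag{17}$$

*Proof of Theorem 2.* Let $\delta$ be the worst-case loss of a rule, and let $X=1-|R|/n$ be the fraction it discards. On $\mathcal P(\kappa)$ we have $\mathrm{FDR}\ge\eta-\mathbb EX$, so

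$$\mathbb EX\ge\eta-\alpha-\delta.\tag{18}$$

**Power limits discarding.** Consider a regular population of the form above, tilted or not, that belongs to $\mathcal P(\kappa)$. For $I=[0,3-y]$ with $0\le y\le1$,

$$\pi F_0(I)-(1-\alpha)F(I)\ge\alpha y/M-(\eta-\alpha).$$

Hence $\mathrm{Power}^*\ge1-C(\eta-\alpha)_+$.

The expected fraction of candidates that are both clean and discarded is at most $1-\mathrm{Power}$. The conditional clean probability is bounded below by a constant, except on cells with $\varepsilon z_j>2$. These cells have total $F$-mass at most $\varepsilon^2\overline{z^2}$. Therefore

$$\mathbb EX\le C\{\delta+(\eta-\alpha)_++\varepsilon^2\overline{z^2}\}\le C\{\delta+(1-l)+\varepsilon|\bar z-\zeta|+\varepsilon^2\overline{z^2}\}.\tag{19}$$

This also holds for irregular $z$, because then $\varepsilon^2\overline{z^2}>1$.

**Poisson sampling.** Replace the perturbed sample by a Poisson process whose intensity is $\nu$ times its unnormalized density. The total mean is at least $2\nu$, so with probability $1-o(1)$ there are enough points. In that event, run the rule on a randomly ordered subsample of the original size and let $\widetilde X=X$. Otherwise let $\widetilde X=0$. For each $z$,

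$$\tfrac12\mathbb EX\le\mathbb E\widetilde X\le\mathbb EX.$$

Draw the $z_j$ independently from $\mu_w$, and denote the resulting expectation by $\mathbb E_w$. The cell counts have law $Q_w$. Given these counts, the law of all remaining observations does not depend on $z$. Since $\widetilde X\ge0$, Lemma 5 gives

$$\mathbb E_w\widetilde X\le\mathbb E_0\widetilde X+ew\,\mathbb E_1\widetilde X.\tag{20}$$

**Under $\mu_0$.** Here $l=1$, and Eq. (19) applies to every $z$. Thus

$$\mathbb E_0\widetilde X\le C(\delta+\varepsilon/\sqrt K+\varepsilon^2).$$

**Under $\mu_1$.** Rich vectors contribute at most $C(\delta+\varepsilon)$, by Eq. (19) and the moment bound. The other vectors have probability at most $e^{-\gamma K/8}$. For them, apply Eq. (19) to the two tilts and transfer the bound by Eq. (17). By Eq. (11), their contribution is at most

$$e^{-\gamma K/8+\nu\varepsilon^2}\,O(L^4)\,(\delta+\varepsilon)=o(\delta+\varepsilon).$$

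Hence $\mathbb E_1\widetilde X\le C(\delta+\varepsilon)$.

**Under $\mu_w$.** Take $w\sqrt{C_*}\le1/2$. By the Chernoff and Chebyshev inequalities, with probability $1-o(1)$ the vector $z$ is rich and $|\bar z-\zeta|\le1$. It is then regular, and Eq. (16) gives

$$\pi\le(1-\alpha)\frac{1+\varepsilon/2}{1+\varepsilon}\le(1-\alpha)(1-\varepsilon/4).$$

By Eq. (18), $\mathbb E_w\widetilde X\ge(1-\alpha)\varepsilon/16-\delta$.

Substituting the three bounds into Eq. (20) yields

$$\frac{(1-\alpha)\varepsilon}{16}\le C\delta+C\varepsilon\big(K^{-1/2}+c_0+w\big).\tag{21}$$

For $w$, $c_0$, and $\kappa_0$ small, this forces $\delta\ge c\varepsilon$. By Eq. (12), $\delta\ge cr$.

**Smooth densities.** Every distribution used above is a mixture of uniform laws on the same $K+3$ intervals. Apply one increasing change of scores that maps the uniform law on each interval to a rescaled copy of a fixed smooth bump on that interval. This preserves the assumptions, FDR, and both powers. The new densities are smooth and supported on $[0,3]$. Their second derivatives have $L^1$ norm at most $CK^2\le C\kappa^{-2}$. □

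*Proof of the lower bound in Theorem 1.* Under either $\mu_0$ or $\mu_w$, the population belongs to $\mathcal P(\kappa)$ with probability $1-o(1)$. With probability $1-o(1)$, we also have $\pi\ge(1-\alpha)(1-\varepsilon/8)$ under $\mu_0$ and $\pi\le(1-\alpha)(1-\varepsilon/4)$ under $\mu_w$.

Suppose an estimator has error below $(1-\alpha)\varepsilon/16$ with probability at least $5/6$ throughout $\mathcal P(\kappa)$. Thresholding it tests $Q_0$ against $Q_w$ with total error at most $1/3+o(1)$. However, $Q_0\le eQ_w$ forces the total error of every test to be at least $1/e>1/3$.

Thus some population gives error at least $c\varepsilon\ge cr$ with probability greater than $1/6$. This implies the bound in expectation. □
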